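# Finding sparsest cuts in planar graphs under low rank demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Extending the transfer functions of Park and Phillips [15] and of Garg, Saran and Vazirani [5], we show that a sparsest cut in an undirected planar graph can be found exactly in polynomial time whenever the demand matrix has bounded rank and its entries are given in unary. For binary entries and rank $r$, we obtain a factor $1+\epsilon$ in time $(2r/\epsilon)^{O(r)}$ times a fixed polynomial. The scheme extends to demand matrices with boundedly many large normalized eigenvalues, and so gives a polynomial time approximation scheme for all metric demands. The exact problem is W[1]-hard when parameterized by the rank.

## 1 Introduction

Given an undirected graph with edge costs, and a symmetric nonnegative matrix $D$ of demands between its vertices, the *sparsity* of a cut is its cost divided by the demand it separates. In this paper we ask whether, in planar graphs, the difficulty of finding a sparsest cut is governed by the *rank* of $D$. We show that it is. If $D$ has rank $r$ and integer entries, and its row sums are at most $W$, we find a sparsest cut of an $n$-vertex planar graph in time $(4nW+1)^r$ times a fixed polynomial. Edge costs may be given in binary.

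Two extremes of this problem are well understood. Product demands, $D(u,v)=wt(u)\,wt(v)$, have rank one. For these, and for the closely related flux cuts, the method of Park and Phillips [15] is exact when the weights are in unary; see also [1, 16]. For binary weights the problem is NP-hard [15], and [5] gives a fully polynomial approximation scheme for flux cuts.

With arbitrary demands, the problem is APX-hard even in series-parallel graphs [6]. Rao [17] gave a factor $O(\sqrt{\log n})$ algorithm for planar graphs, and Cohen-Addad, Gupta, Klein and Li [3] obtained a factor of $2+\epsilon$ in quasi-polynomial time. A recent preprint [12] bounds the planar flow-cut gap by a constant. The classical exact results for non-product demands, such as [11], restrict where the terminals may lie.

A bound on the rank places no such restriction. Unit demand between every vertex of one set and every vertex of another has rank at most two, and we know of no earlier exact polynomial algorithm even for this case. If each vertex has a weight and one of $k$ types, and demand is the product of the weights times an arbitrary function of the two types, the rank is at most $k$. Squared distances between points in $\mathbf R^k$ have rank at most $k+2$.

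Our question comes from Section 5 of [5]. There, three *transfer functions* are tracked at once along closed walks in the dual graph, and a careful case analysis shows that a good walk contains a good cut. Tracking any fixed number of transfer functions is easy. The difficulty is the extraction of a cut, since a walk may wind around some vertices repeatedly and around others backwards. Park and Phillips overcome this for one weight function, and Patel [16] does so for concave measures of balance on graphs of bounded genus. We give a short inequality that overcomes it for every demand matrix: a walk that agrees with a cut on the rows of $D$ separates at least as much demand as the cut does.

The inequality tolerates errors, and this leads to two approximation schemes. The first allows binary demands, and obtains a factor $1+\epsilon$ in time $(2r/\epsilon)^{O(r)}$ times a fixed polynomial. The second applies to matrices of any rank. Its running time is a fixed polynomial times a (very large) function of $\epsilon$ and of the number of normalized eigenvalues of $D$ exceeding $\epsilon/2000$ in absolute value. For demands $wt(u)\,wt(v)\,dist(u,v)$, where $dist$ is any metric on the vertices, this number is $O(1/\epsilon^2)$.

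The second scheme rests on a regularity lemma with multiplicative error on every cut; the lemmas in [4, 14] have additive error. Guruswami and Sinop [7] also approximate sparsest cuts under a spectral assumption, but theirs involves the costs as well as the demands. Planarity cannot be dropped from our results, since uniform demands are hard to approximate in general graphs [13].

The paper is organized as follows. Section 3 sets up the walks and gives the algorithm in outline. Section 4 proves the inequality, and Section 5 completes the exact algorithm. Section 6 treats binary demands, and Section 7 demands of high rank. Section 8 shows that the rank cannot be removed from the exponent of $nW$, or of $1/\epsilon$, unless FPT = W[1].

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple planar graph on $n$ vertices, with edge costs $cost:E\to\mathbf Z^+$ of sum $U$. Let $D$ be a symmetric $V\times V$ matrix of nonnegative rationals with a positive entry off the diagonal. Diagonal entries are allowed, although no cut separates them. Let $d(u)=\sum_v D(u,v)$ and $W=\max_u d(u)$. We write $\ell$ for the length of the input in binary, and we assume $0<\epsilon\le 1$ throughout.

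For $f:V\to\mathbf R$, define

$$cost(f)=\sum_{uv\in E}cost(uv)\,|f(u)-f(v)|,\qquad dem(f)=\sum_{u,v}D(u,v)\,(f(u)-f(v))^+ .$$

The second sum is over ordered pairs, so $dem(f)=\frac12\sum_{u,v}D(u,v)|f(u)-f(v)|$. Both functions are seminorms. For $S\subseteq V$ we write $cost(S)$ and $dem(S)$ for their values at the indicator function $1_S$. The sparsity of $S$ is $cost(S)/dem(S)$, taken to be infinite if $dem(S)=0$. Let $\alpha$ be the minimum sparsity.

**Lemma 2.1** *If $f$ is integer valued and $dem(f)>0$, then some level set $S_j=\{v:f(v)\ge j\}$ has sparsity at most $cost(f)/dem(f)$. In particular, $dem(f)\le cost(f)/\alpha$.*

**Proof:** We have $cost(f)=\sum_j cost(S_j)$ and $dem(f)=\sum_j dem(S_j)$. ■

Fix an embedding of $G$, and let $G^D$ be its dual. A cut with both sides connected corresponds to a simple cycle of $G^D$, and is called a *simple cycle cut*. Such a cycle has at most $2n$ edges.

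**Lemma 2.2** *Some sparsest cut is a simple cycle cut.*

**Proof:** Take a sparsest cut of least cost. Suppose one side $S$ has components $C_1,\dots,C_k$, with $k>1$. Then $cost(S)=\sum_i cost(C_i)$ and $dem(S)\le\sum_i dem(C_i)$. So some $C_i$ is at least as sparse as $S$, and it is cheaper, a contradiction. ■

Fix a root vertex $\rho$. Let $OPT$ be the side not containing $\rho$ of a cut given by Lemma 2.2.

**Remark 1** *Consider a seminorm on a real vector space of dimension at most $r$. By comparing volumes modulo its kernel, a ball of radius $R$ contains at most $(1+2R/\sigma)^r$ points that are pairwise at least $\sigma$ apart. Hence any list of points in this ball can be divided greedily into at most that many groups, with each point within $\sigma$ of the first member of its group.*

## 3 Overview of algorithm using transfer functions

Each edge $uv$ of $G$ gives two *darts* of $G^D$, both of cost $cost(uv)$. The dart $(u|v)$ has $u$ on its left and $v$ on its right, and $(v|u)$ is its reverse. A *walk* is a sequence of consecutive darts. Its cost is the sum of their costs, counted with repetition.

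We use a vector valued form of the transfer function of [5, 15]. Take a spanning tree of $G$ rooted at $\rho$. If $v$ is a child of $u$, and $V_v$ is the set of vertices in the subtree of $v$, put

$$\tau(v|u)=1_{V_v},\qquad \tau(u|v)=-1_{V_v}.$$

Put $\tau=0$ on all other darts. For a walk $Q$, let $f_Q:V\to\mathbf Z$ be the sum of $\tau$ over the darts of $Q$.

**Lemma 3.1** *If $Q$ is a closed walk, then $cost(f_Q)\le cost(Q)$. If $Q$ is the cycle bounding $OPT$, traversed with $OPT$ on its left, then $f_Q=1_{OPT}$.*

**Proof:** Let $z(u,v)$ be the number of times $Q$ uses $(u|v)$, minus the number of times it uses $(v|u)$. Since $Q$ leaves each vertex of $G^D$ as often as it enters, $z$ sums to zero around each face of $G$, and hence around each cycle of $G$. So $z(u,v)=F(u)-F(v)$ for a unique function $F$ with $F(\rho)=0$. Summing along tree paths to the root gives $F=f_Q$. Both statements follow. ■

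For a general closed walk, $f_Q$ takes values other than 0 and 1, and its level sets need not resemble $OPT$. Our algorithm nevertheless looks only at the vector $Df_Q$, which lies in a space of dimension $r$.

> **Algorithm** ROW ALGORITHM;
>
> 1. Choose rows $w_1,\dots,w_r$ that form a basis of the row space of $D$.
> 2. **for** each dual vertex $a$ and each $x\in\{-2nW,\dots,2nW\}^r$ **do**
>
>     2.1. Find a cheap closed walk $Q$ at $a$ with $w_i\cdot f_Q=x_i$ for all $i$, as in Section 5.
>
>     2.2. Compute the sparsity of each level set of $f_Q$.
> 3. Output the sparsest set seen.
>
> **end.**

## 4 Matching the rows suffices

The following theorem holds for every demand matrix, and does not use planarity.

**Theorem 4.1** *For every $f:V\to\mathbf Z$ and every $S\subseteq V$,*

$$dem(f)\ \ge\ dem(S)-\|D(f-1_S)\|_1 .$$

**Proof:** Let $p,q$ be integers and let $s,t\in\{0,1\}$. Write $[q\le0]$ for 1 if $q\le 0$, and for 0 otherwise. We first claim that

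$$(p-q)^+\ \ge\ (s-q)^+ + [q\le0]\,(p-s).$$

Indeed, the right side equals $p-q$ if $q\le0$, and equals 0 if $q\ge1$. Also, for both values of $s$,

$$(s-q)^+\ \ge\ s(1-q)\ =\ s(1-t)-s(q-t).$$

Combining the two inequalities,

$$(p-q)^+\ \ge\ s(1-t)+[q\le0]\,(p-s)-s\,(q-t).$$

Substitute $p=f(u)$, $q=f(v)$, $s=1_S(u)$ and $t=1_S(v)$. Multiply by $D(u,v)\ge0$, and sum over all ordered pairs. With $g=f-1_S$, the symmetry of $D$ gives

$$dem(f)\ \ge\ dem(S)+\sum_v\big([f(v)\le0]-1_S(v)\big)\,(Dg)(v).$$

Each coefficient in the last sum is $-1$, 0 or 1. ■

**Remark 2** *Integrality is essential. Under uniform demands, the constant function $f=|S|/n$ has $Df=D1_S$ and $dem(f)=0$. Thus the theorem would fail for convex combinations of walks. On the other hand, it needs no decomposition of $D$ into nonnegative product demands, which is why ordinary rank is enough.*

## 5 Finding the best walks

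Suppose that $D$ has integer entries. For a dart $e$, let $x(e)$ be the vector $(w_1\cdot\tau(e),\dots,w_r\cdot\tau(e))$. Its entries are integers of absolute value at most $W$.

As in [5, 15], we build a network. Its nodes are the pairs $(a,x)$, where $a$ is a dual vertex and $x\in\{-2nW,\dots,2nW\}^r$. For each dart $e$ from $a$ to $b$, there is an arc of cost $cost(e)$ from $(a,x)$ to $(b,x+x(e))$, whenever both are nodes. Step 2.1 takes the walk given by a shortest path from $(a,0)$ to $(a,x)$, if there is one.

**Theorem 5.1** *If the demand matrix has integer entries, rank $r$, and row sums at most $W$, the* ROW ALGORITHM *finds a sparsest cut of a planar graph in time $(4nW+1)^r\,\ell^{O(1)}$.*

**Proof:** Let $a$ be a vertex on the cycle bounding $OPT$, and let $x_i=w_i\cdot1_{OPT}$. The cycle has at most $2n$ darts, so it gives a path from $(a,0)$ to $(a,x)$ in the network. The walk $Q$ found for this pair therefore satisfies

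$$cost(f_Q)\le cost(Q)\le cost(OPT).$$

Since the $w_i$ span the rows of $D$, it also satisfies $Df_Q=D1_{OPT}$. By Theorem 4.1, $dem(f_Q)\ge dem(OPT)$. By Lemma 2.1, some level set of $f_Q$ has sparsity $\alpha$.

The network has $O(n(4nW+1)^r)$ nodes and arcs, and we compute $O(n)$ shortest path trees in it. The functions $f_Q$ are accumulated down these trees, and each has fewer than $n$ nontrivial level sets. ■

## 6 Demands in binary

Rounding the entries of $D$ may destroy its rank. Rounding the vectors $x(e)$ is also problematic, since $dem(OPT)$ can be exponentially smaller than their entries. Instead we keep a short list of walks between each pair of dual vertices, and trim the lists as they grow, in the spirit of [8].

For $g:V\to\mathbf Z$, define

$$gap(g)=\inf_{h:V\to\mathbf Z}\big(\,dem(h)+\|D(g-h)\|_1\,\big).$$

This function is symmetric and subadditive. Applying Theorem 4.1 to $f-h$, and using $dem(f)\ge dem(f-h)-dem(h)$, we get

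$$dem(f)\ \ge\ dem(S)-gap(f-1_S)\tag{1}$$

for every integer valued $f$.

Vertices with $d(u)=0$ affect neither $dem(g)$ nor $Dg$, and we ignore them in the next lemma and in Section 7. On the remaining vertices, define the averaging operator $M$ and the norm $|\cdot|_d$ by

$$(Mg)(u)=\frac{(Dg)(u)}{d(u)},\qquad |g|_d=\sum_u d(u)|g(u)|.$$

Then $M$ has rank $r$, and $\|Dg\|_1=|Mg|_d$. The triangle inequality gives, for every real $g$,

$$|Mg-g|_d\le2\,dem(g),\qquad dem(g)\le|g|_d.\tag{2}$$

**Lemma 6.1** *Let $g_1,\dots,g_m$ be integer valued functions with $dem(g_i)\le t$, and let $0<\eta\le1$. In polynomial time we can divide them into at most $(105/\eta)^{2r}$ groups, so that $gap(g_i-g_j)\le\eta t$ within each group.*

**Proof:** If $t=0$, one group suffices, since $gap\le dem$. So let $t>0$. We apply Remark 1 twice.

The functions $y_i=Mg_i$ lie in the range of $M$. By (2), $dem(y_i)\le3t$. Divide them into at most $(1+48/\eta)^r$ groups, each within $\eta t/8$ of its first member in the seminorm $dem$. Fix one group, and call its first index 0. For each index $i$ in it, put $z_i=y_i-y_0$. Then

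$$dem(z_i)\le\eta t/8,\qquad |z_i-(g_i-g_0)|_d\le4t .$$

Next, round $z_i$ to $h_i=\lfloor z_i+\theta\rfloor$. For real numbers $a,b$, the average of $|\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor|$ over $\theta\in[0,1]$ is $|a-b|$. Its average over $\theta\in[\frac14,\frac34]$ is therefore at most $2|a-b|$. So some $\theta\in[\frac14,\frac34]$ gives $dem(h_i)\le\eta t/4$. There are at most $n+1$ different roundings to try.

For such $\theta$, every real $a$ and every integer $k$ satisfy

$$|a-\lfloor a+\theta\rfloor|\le3|a-k| .$$

Indeed, if $|a-k|<\frac14$ then $\lfloor a+\theta\rfloor=k$, and in all cases the left side is at most $\frac34$. Since $g_i-g_0$ is integer valued, it follows that $|z_i-h_i|_d\le12t$.

Now consider

$$x_i=M(g_i-g_0-h_i)=z_i-Mh_i .$$

These functions also lie in the range of $M$. By (2), $|x_i|_d\le12t+2\,dem(h_i)\le13t$. Divide them into at most $(1+104/\eta)^r$ subgroups, each within $\eta t/4$ of its first member in the norm $|\cdot|_d$.

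If $i$ and $j$ share a subgroup, take $h=h_i-h_j$. Then $dem(h)\le\eta t/2$, and

$$\|D(g_i-g_j-h)\|_1=|x_i-x_j|_d\le\eta t/2 .$$

Hence $gap(g_i-g_j)\le\eta t$. ■

Let $k=\lceil\log_2 2n\rceil$ and $\eta=\epsilon/8k$. For dual vertices $a,b$, let the list $L_0(a,b)$ consist of the darts from $a$ to $b$, together with the empty walk if $a=b$. For $1\le i\le k$, we obtain $L_i(a,b)$ as follows.

1. Form all concatenations of a walk in $L_{i-1}(a,c)$ with a walk in $L_{i-1}(c,b)$, over all dual vertices $c$. Call these the *candidates*.
2. Keep the empty walk, if it is a candidate. Put each other candidate in bucket $j$, where its cost lies in $(2^{j-1},2^j]$.
3. In each nonempty bucket, fix one walk $Q_0$. Apply Lemma 6.1 to the functions $f_Q-f_{Q_0}$, taking $t$ to be the largest of their $dem$ values. Keep a cheapest walk from each group.

**Lemma 6.2** *For each walk $Q$ from $a$ to $b$ with at most $2^i$ darts, there is $Q'\in L_i(a,b)$ with*

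$$cost(Q')\le cost(Q),\qquad gap(f_{Q'}-f_Q)\le4i\eta\cdot cost(Q)/\alpha .$$

**Proof:** Consider a candidate $R$ in bucket $j$. The function $f_R-f_{Q_0}$ belongs to the closed walk formed by $R$ and the reverse of $Q_0$. By Lemmas 2.1 and 3.1, the value $t$ used for this bucket is at most $2^{j+1}/\alpha$, which is less than $4\,cost(R)/\alpha$. So the walk $R'$ kept from the group of $R$ satisfies

$$cost(R')\le cost(R),\qquad gap(f_{R'}-f_R)\le4\eta\cdot cost(R)/\alpha .$$

We now use induction on $i$, the case $i=0$ being immediate. Split $Q$ into two walks with at most $2^{i-1}$ darts each, and replace each by its representative from the previous level. The result is a candidate $R$ with $cost(R)\le cost(Q)$. By subadditivity,

$$gap(f_R-f_Q)\le4(i-1)\eta\cdot cost(Q)/\alpha .$$

Take $Q'=R'$, and use subadditivity once more. ■

**Theorem 6.3** *If the demand matrix has rank $r$, a cut of sparsity at most $(1+\epsilon)\alpha$ in a planar graph can be found in time $(2r/\epsilon)^{O(r)}\,\ell^{O(1)}$. Costs and demands may be given in binary.*

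**Proof:** Output the sparsest level set of the functions $f_Q$, over all $Q\in L_k(a,a)$ and all $a$. Applied to the cycle bounding $OPT$, Lemma 6.2 gives such a walk $Q$ with

$$cost(Q)\le cost(OPT),\qquad gap(f_Q-1_{OPT})\le\tfrac\epsilon2\,dem(OPT).$$

By (1), $dem(f_Q)\ge(1-\frac\epsilon2)\,dem(OPT)$. By Lemmas 2.1 and 3.1, the output has sparsity at most $\alpha/(1-\frac\epsilon2)\le(1+\epsilon)\alpha$.

All stored walks have at most $4n$ darts, so there are $O(\log nU)$ buckets. Each list therefore has size $(2k/\epsilon)^{O(r)}\,O(\log nU)$. Finally, $k^r\le r^{2r}$ if $k\le r^2$, and otherwise $k^r\le k^{\sqrt k}=n^{o(1)}$. ■

## 7 Demands of high rank

In this section we use the inner product $\langle f,g\rangle=\sum_u d(u)f(u)g(u)$ and its norm $\|\cdot\|$. The operator $M$ is self-adjoint, with eigenvalues in $[-1,1]$; these are the *normalized eigenvalues* of $D$. Define the *energy*

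$$\mathcal E(f)=\langle f,(I-M)f\rangle=\tfrac12\sum_{u,v}D(u,v)(f(u)-f(v))^2 .$$

Then $\mathcal E(1_S)=dem(S)$, $\mathcal E(f)\le2\|f\|^2$, and $\sqrt{\mathcal E}$ is a seminorm.

Fix a rational $0<\delta\le\frac12$. In this section, $r$ denotes the number of normalized eigenvalues of absolute value greater than $\delta$. It can be computed by Gaussian elimination, using the law of inertia. Let $\Pi$ be the orthogonal projection onto the corresponding eigenspaces.

If the functions $\psi_i$ have disjoint supports, they are orthogonal. Since $\Pi$ has trace $r$, we get

$$\sum_i\|\Pi\psi_i\|^2\le r\max_i\|\psi_i\|^2,\qquad \sum_i\|M\psi_i\|^2\le\delta^2\sum_i\|\psi_i\|^2+r\max_i\|\psi_i\|^2 .\tag{3}$$

We identify a partition $P$ of the vertices with the orthogonal projection onto the functions that are constant on its classes. Our aim is a partition with few classes for which $(I-P)Mf$ is small compared with $\sqrt{\mathcal E(f)}$, for every $f$. We begin with a single $f$. The first step of the proof adapts the step function approximation of Kwok et al. [10]. The second uses a division by magnitudes, as in [2].

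**Lemma 7.1** *Given a rational $f$ with $\mathcal E(f)=e>0$, we can find in polynomial time a partition $P$ with $\|(I-P)Mf\|\le22\,\delta\sqrt e$. Its number of classes is bounded by a function of $r$ and $\delta$.*

**Proof:** *Step 1: a coarse approximation of $f$.* Let $\kappa=e/r$ and $t_0=\min f$. Given $t_{i-1}$, stop if $\|(f-t_{i-1})^+\|^2\le2\kappa$. Otherwise, choose $t_i>t_{i-1}$ so that the function

$$\psi_i=\big(\min(f-t_{i-1},\ t_i-f)\big)^+$$

satisfies $\kappa\le\|\psi_i\|^2\le2\kappa$. This norm is continuous and nondecreasing in $t_i$, and it eventually equals $\|(f-t_{i-1})^+\|$. So $t_i$ can be found by bisection on a fixed grid of polynomial precision.

The $\psi_i$ have disjoint supports, and $\sum_i|\psi_i(u)-\psi_i(v)|\le|f(u)-f(v)|$ for all $u,v$. Hence, by (3),

$$e\ \ge\ \sum_i\mathcal E(\psi_i)\ \ge\ (1-\delta)\sum_i\|\psi_i\|^2-2r\kappa .$$

Thus $\sum_i\|\psi_i\|^2\le6e$, and the process stops after at most $6r$ steps. Let $g_0$ be $f$ rounded to the nearest $t_i$, and put $\psi=f-g_0$. Then $\|\psi\|^2\le6e+2\kappa\le8e$.

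*Step 2: making the error small after averaging.* For $j\in\mathbf Z$, *band $j$* of a function is the set of vertices where its absolute value lies in $(\delta^{j+1},\delta^j]$. Call a band of $\psi$ *heavy* if the restriction of $\psi$ to it has squared norm greater than $\delta^2e/r$. There are at most $8r/\delta^2$ heavy bands.

On each heavy band $j$, let $g_1$ be $\psi$ rounded toward zero to a multiple of $\delta^{j+2}$. Elsewhere let $g_1=0$. The function $g=g_0+g_1$ takes $s=O(r^2/\delta^4)$ values. Write

$$f-g=\psi'+\chi,$$

where $\psi'$ is the rounding error on the heavy bands and $\chi$ is the restriction of $\psi$ to the other bands. Then $\|f-g\|\le\sqrt{8e}$ and $\|\psi'\|\le\delta\sqrt{8e}$.

To bound $\|M\chi\|$, take any $h$ with $\|h\|^2=8e$. Let $h_j$ and $\chi_j$ be the restrictions of $h$ and $\chi$ to their own $j$-th bands. Consider

$$\langle h,M\chi\rangle=\sum_{u,v}D(u,v)\,h(u)\,\chi(v).$$

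If the bands of $h(u)$ and $\chi(v)$ differ by at least two, then $|h(u)\chi(v)|\le\delta(h(u)^2+\chi(v)^2)$. So these terms contribute at most $\delta(\|h\|^2+\|\chi\|^2)\le16\delta e$.

By (3), $\sum_j\|M\chi_j\|^2\le9\delta^2e$. By Cauchy–Schwarz, the remaining terms contribute

$$\sum_j\langle h_{j-1}+h_j+h_{j+1},\,M\chi_j\rangle\ \le\ \sqrt3\,\|h\|\cdot3\delta\sqrt e\ \le\ 16\delta e .$$

Hence $\|M\chi\|\le4\delta\sqrt{8e}$, and so

$$\|M(f-g)\|\le5\delta\sqrt{8e}.$$

*Step 3: approximating $Mg$.* Let $g$ take the value $\gamma_j$ on the set $X_j$, for $1\le j\le s$. Put $m_u(j)=\sum_{v\in X_j}D(u,v)/d(u)$. Then

$$(Mg)(u)=g(u)+\sum_j(\gamma_j-g(u))\,m_u(j).$$

Define $\tilde g$ by the same formula, with each $m_u(j)$ rounded down to a multiple of $\delta^2/s$. It is constant on the classes of a partition $P$ with at most $s(1+s/\delta^2)^s$ classes.

At each $u$, the rounding errors sum to at most $\delta^2$, and the $j$-th error is at most $m_u(j)$. By Cauchy–Schwarz,

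$$\big((Mg)(u)-\tilde g(u)\big)^2\le\delta^2\sum_j(\gamma_j-g(u))^2\,m_u(j).$$

Therefore $\|Mg-\tilde g\|^2\le2\delta^2\mathcal E(g)$. Also $\sqrt{\mathcal E(g)}\le\sqrt e+\sqrt2\,\|f-g\|\le5\sqrt e$. Altogether,

$$\|(I-P)Mf\|\ \le\ \|Mf-\tilde g\|\ \le\ (5\sqrt8+5\sqrt2)\,\delta\sqrt e\ \le\ 22\,\delta\sqrt e .\qquad ■$$

**Lemma 7.2** *In polynomial time we can find a demand matrix $D'$, whose rank is bounded by a function of $r$ and $\delta$, such that for every $S\subseteq V$,*

$$|dem(S)-dem'(S)|\le250\,\delta\cdot dem'(S).$$

*Here $dem'$ denotes demand under $D'$.*

**Proof:** For a partition $P$, let $\omega(P)$ be the least $\omega$ such that $\|(I-P)Mf\|\le\omega\sqrt{\mathcal E(f)}$ for all $f$. Refining $P$ cannot increase it.

Start with the partition into connected components of the graph of positive demands. There are at most $r$ components, since each gives an eigenvalue 1. A function of zero energy is constant on each component, so $\omega(P)$ is finite. It is at most $2^{\ell^{O(1)}}$, since the nonzero eigenvalues of $I-M$ are at least $2^{-\ell^{O(1)}}$.

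While $\omega(P)>100\delta$, find $f$ of positive energy with

$$\|(I-P)Mf\|\ge\tfrac12\,\omega(P)\sqrt{\mathcal E(f)},$$

and refine $P$ by the partition that Lemma 7.1 gives for $f$.

To find $f$, consider the rational quadratic form $w^2\mathcal E(f)-\|(I-P)Mf\|^2$ for $w=100\delta,\,200\delta,\,400\delta,\dots$ in turn. Gaussian elimination either certifies that the form is positive semidefinite, or returns a rational vector on which it is negative. If the first test succeeds, we stop. Otherwise we use the last vector returned before a test succeeds.

We claim that there are at most $9^r$ rounds. Let $f_i$ be the function found in round $i$, scaled to energy 1. For $i<j$, let $P$ be the partition at the start of round $j$, and let $\omega=\omega(P)$. Since $P$ refines the partition given by Lemma 7.1 for $f_i$,

$$\|(I-P)M(f_j-f_i)\|\ge\omega/2-22\delta .$$

Write $f_j-f_i=x+y$, where $x=\Pi(f_j-f_i)$. We have $(1-\delta)\|y\|^2\le\mathcal E(y)\le4$, and so $\|My\|\le3\delta$. Therefore

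$$\omega\sqrt{\mathcal E(x)}\ \ge\ \omega/2-25\delta\ \ge\ \omega/4 .$$

Thus the functions $\Pi f_i$ lie in the unit ball of the seminorm $\sqrt{\mathcal E}$ on an $r$-dimensional space, and are pairwise at least $\frac14$ apart. Remark 1 proves the claim. Each round splits a class, so there are also at most $n$ rounds.

Let $P$ be the final partition, with classes $V_i$. Its number of classes is bounded in terms of $r$ and $\delta$, and $\omega=\omega(P)\le100\delta$. For $u\in V_i$ and $v\in V_j$, define

$$D'(u,v)=d(u)\,d(v)\,\frac{\sum_{u'\in V_i,\,v'\in V_j}D(u',v')}{d(V_i)\,d(V_j)},$$

where $d(V_i)=\sum_{u\in V_i}d(u)$. This matrix is symmetric and nonnegative, and its rank is at most the number of classes. It has the same row sums as $D$, and its averaging operator is $PMP$.

Write $1_S=p+h$, with $p=P1_S$. Then

$$dem'(S)=\mathcal E(p)+\|h\|^2,\qquad dem(S)=dem'(S)-2\langle h,Mp\rangle-\langle h,Mh\rangle .$$

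Since $h=(I-P)h$, the definition of $\omega$ gives

$$2|\langle h,Mp\rangle|\le2\omega\|h\|\sqrt{\mathcal E(p)}\le\omega\,dem'(S),\qquad |\langle h,Mh\rangle|\le\sqrt2\,\omega\|h\|^2\le\sqrt2\,\omega\,dem'(S).$$

The lemma follows, because $(1+\sqrt2)\,\omega\le250\delta$. ■

**Theorem 7.3** *There is a computable function $F$ with the following property. If the demand matrix has at most $r$ normalized eigenvalues of absolute value greater than $\epsilon/2000$, a cut of sparsity at most $(1+\epsilon)\alpha$ in a planar graph can be found in time $F(r,\epsilon)\,\ell^{O(1)}$.*

**Proof:** We may take $\epsilon$ rational. Apply Lemma 7.2 with $\delta=\epsilon/2000$. Then apply Theorem 6.3 to $D'$, with error $\epsilon/2$. The guarantee is

$$\frac{(1+\epsilon/2)(1+\epsilon/8)}{1-\epsilon/8}\le1+\epsilon .\qquad ■$$

The function $F$ given by this proof is triply exponential in a polynomial of $r$ and $1/\epsilon$, and we have not tried to improve it.

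**Corollary 7.4** *Let $wt$ be a positive weight function and let $dist$ be any metric on the vertices of a planar graph, both with rational values. For the demands $D(u,v)=wt(u)\,wt(v)\,dist(u,v)$, a cut of sparsity at most $(1+\epsilon)\alpha$ can be found in time $F'(\epsilon)\,\ell^{O(1)}$, for a computable function $F'$.*

**Proof:** Let $Z=\sum_v wt(v)$ and $a(u)=\sum_v wt(v)\,dist(u,v)$, so that $d(u)=wt(u)\,a(u)$. Averaging the triangle inequality over a third point gives $Z\cdot dist(u,v)\le a(u)+a(v)$. Hence the sum of the squares of the normalized eigenvalues is

$$\sum_{u,v}\frac{D(u,v)^2}{d(u)\,d(v)}\ \le\ \frac1Z\sum_{u,v}D(u,v)\Big(\frac1{a(u)}+\frac1{a(v)}\Big)\ =\ 2 .$$

So at most $2/\delta^2$ of them exceed $\delta$ in absolute value, and Theorem 7.3 applies. ■

The same conclusion holds for 0/1 demands in which every vertex has at least $cn$ partners, for fixed $c>0$. In that case the sum of squares is at most $1/c$.

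## 8 The dependence on the rank

In the *unary bin packing* problem, we are given item sizes $a_1,\dots,a_m$ and a capacity $B$, all in unary, and must decide whether the items fit into $k$ bins. This problem is W[1]-hard when parameterized by $k$ [9]. Our reduction uses parallel paths whose ends carry a large demand, as in [6].

**Theorem 8.1** *Finding a sparsest cut is W[1]-hard when parameterized by the rank of the demand matrix, even in series-parallel graphs with unit costs and demands in unary.*

**Proof:** We may assume that $k\ge2$ and, after adding unit items, that the sizes sum to $kB$. Join two vertices $s$ and $t$ by $m$ internally disjoint paths. The $i$-th path has internal vertices $v_{i,1},\dots,v_{i,k-1}$, in order from $s$. For $1\le j<k$, define a weight function by

$$w_j(v_{i,j})=a_i\ \ (1\le i\le m),\qquad w_j(s)=jB,\qquad w_j(t)=(k-j)B,$$

and $w_j=0$ elsewhere. Its total is $2kB$. Put $A=(k-1)(kB)^2$, and

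$$D=\sum_jw_jw_j^{\mathsf T}+mA\,\big(1_s1_t^{\mathsf T}+1_t1_s^{\mathsf T}\big).$$

This matrix has rank at most $k+1$.

For any $S$, we have $\sum_jw_j(S)\,w_j(\overline S)\le A$, with equality exactly when $w_j(S)=kB$ for all $j$. So a cut that does not separate $s$ from $t$ has sparsity at least $1/A$. A cut that does separate them has cost at least $m$ and demand at most $(m+1)A$. Hence

$$\alpha\ge\frac m{(m+1)A}.$$

Equality holds exactly when some set $S\ni s$ cuts each path once and has $w_j(S)=kB$ for all $j$.

A set $S\ni s$ that cuts each path once contains the first $p_i\in\{0,\dots,k-1\}$ internal vertices of path $i$. The equations $w_j(S)=kB$ then read

$$\sum_{i:\,p_i\ge j}a_i=(k-j)B,\qquad 1\le j<k .$$

They hold exactly when placing item $i$ in bin $p_i$ fills every bin. ■

If no packing exists, $\alpha$ exceeds the displayed bound by a factor of at least $1+1/((m+1)A)$. Thus, unless FPT = W[1], the running time in Theorem 5.1 cannot be replaced by $f(r)\,(\ell W)^{O(1)}$, nor that in Theorem 6.3 by $f(r)\,(\ell/\epsilon)^{O(1)}$, for any computable function $f$.
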